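# Exact descriptions of a feasible set for the second-order sequential optimality condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order sequential optimality condition AKKT2 holds at every local minimizer, but the other points that it accepts depend on the functions used to describe the feasible set. With any description, it accepts the limits of local minimizers under vanishing quadratic perturbations of the objective. We ask whether the constraints can be rewritten so that it accepts nothing else, and we call such a description exact. We prove that every nonempty closed subset of $\mathbb R^n$ is described by one $C^\infty$ inequality, independent of the objective, that achieves this wherever the gradient of the objective is nonzero or the set is prox-regular. With this description, AKKT2 always implies Mordukhovich stationarity. Some restriction is needed, since the union of the two coordinate axes has no exact description. We also show that exactness can force degeneracy. There is a set, given by one linear and one quadratic inequality satisfying the Mangasarian–Fromovitz condition, that has exact descriptions, although none of them is analytic and none satisfies a constraint qualification at the origin.

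*Keywords:* nonlinear programming; sequential optimality conditions; constraint qualifications; reformulation.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in\Omega, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is of class $C^2$ and $\Omega$ is nonempty and closed. A *description* of $\Omega$ is a pair of $C^2$ mappings $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ with $\Omega=\{x\mid h(x)=0,\ g(x)\le0\}$. Minimizers depend only on $\Omega$, whereas algorithms and their stopping criteria work with a description.

First-order stopping criteria are modelled by the approximate Karush–Kuhn–Tucker (AKKT) condition of Andreani *et al.* (2011). Its second-order counterpart is due to Andreani, Haeser, Ramos & Silva (2017). Let $L$ be the Lagrangian and let $A(x^*)=\{j\mid g_j(x^*)=0\}$.

**Definition 1.1** A point $x^*\in\Omega$ satisfies *AKKT2* if there are $x^k\to x^*$, $\delta_k\to0^+$, $\lambda^k,\eta^k\in\mathbb R^m$ and $\mu^k,\theta^k\in\mathbb R^p_+$, with $\mu^k_j=\theta^k_j=0$ for $j\notin A(x^*)$, such that $\nabla_xL(x^k,\lambda^k,\mu^k)\to0$ and

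$$\nabla^2_xL(x^k,\lambda^k,\mu^k)+\sum_i\eta_i^k\nabla h_i(x^k)\nabla h_i(x^k)^{\rm T}+\sum_j\theta_j^k\nabla g_j(x^k)\nabla g_j(x^k)^{\rm T}\succeq-\delta_k\mathbb I .$$

Those authors prove that local minimizers satisfy AKKT2. They also identify the weakest assumption, called CCP2, under which AKKT2 implies the weak second-order condition (WSOC). Their Example 4.8 shows what can happen without it. For

$$\text{minimize } -2x_1^2\ \text{ subject to } -x_2\le0,\quad x_1^2-x_2\le0,$$

the origin satisfies AKKT2 but not WSOC, even though the Mangasarian–Fromovitz constraint qualification (MFCQ) and the condition of Baccari & Trad (2005) hold. Here the first constraint is redundant, and the origin ceases to satisfy AKKT2 once it is deleted. This suggests a question: *which of the points accepted by AKKT2 are forced by the feasible set, and can all the others be removed at once by rewriting the constraints?*

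Some points are certainly forced. Call $x^*$ a *limiting minimizer* of (1.1) if it is a limit of local minimizers of $f+\pi_k$ on $\Omega$, where the $\pi_k$ are quadratic polynomials tending to zero. Such a point passes every necessary optimality test that is a closed condition on $(x,\nabla f(x),\nabla^2f(x))$, and AKKT2 is a test of this kind. We call a description *exact* if, for every objective, AKKT2 accepts only limiting minimizers.

Our first result (Theorem 3.1) is that every $\Omega$ has a description by one $C^\infty$ inequality for which each AKKT2 point with $\nabla f(x^*)\neq0$ is a limiting minimizer. The restriction on the gradient is unnecessary where $\Omega$ is prox-regular. Thus every convex set, and every set described by constraints satisfying MFCQ, has an exact description. For arbitrary sets the restriction cannot be dropped (Proposition 4.1), but it disappears after adding one variable (Corollary 3.5).

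Our inequality vanishes to infinite order on $\Omega$. The second result (Theorem 4.2) shows that degeneracy of this kind can be unavoidable. The set

$$\{x\in\mathbb R^4\mid x_4\ge0,\ \ x_4\ge x_1^2+x_2^2-x_3^2\}$$

has exact descriptions. In each of them all active gradients vanish at the origin, and none of them is analytic. On this set one must choose between the existence of Lagrange multipliers and the exactness of AKKT2.

Work since 2017 has mostly kept the description fixed and strengthened the condition. Haeser (2018) adds second-order complementarity, Fischer *et al.* (2023) and Li *et al.* (2025) enlarge the set of directions tested, and Andreani *et al.* (2025) tailor the condition to the augmented Lagrangian method. Andreani *et al.* (2026) do change the description: under a constant rank hypothesis, they transfer second-order conditions to and from a reformulation satisfying MFCQ. Our construction needs no hypothesis on $\Omega$ beyond closedness.

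There are also precedents in approximation theory. Benoist (1994) and Cornet & Czarnecki (1999) construct smooth approximations of sets whose normals accumulate in Clarke's normal cone. Scholtes (2001) shows, for complementarity constraints under a linear independence assumption, that second-order conditions on a regularization improve Clarke stationarity of the limit to Mordukhovich stationarity. We must control normals and curvatures together, without convexifying either. Richberg's gluing technique does this for convex differential inequalities (Harvey *et al.*, 2020), and Bungart (1990) obtains piecewise smooth approximations for the nonconvex class of $q$-plurisubharmonic functions. Section 3 borrows from both ideas and from the theory of viscosity solutions (Crandall *et al.*, 1992).

The article proceeds as follows. Section 2 gives a lower bound on what AKKT2 accepts. Section 3 constructs a description that attains it. Section 4 contains the two impossibility results, and Section 5 closes with some comments.

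## 2. Basic definitions and a lower bound

We write $\mathbb B(x,r)$ for a closed Euclidean ball and $H(v,v)=v^{\rm T}Hv$ for $H\in{\rm Sym}(n)$. The statement "$H\preceq B$ on $C$" means that $H(v,v)\le B(v,v)$ for all $v\in C$. The symbol $\limsup$ denotes the outer limit of sets, and $d(x)$ is the distance from $x$ to $\Omega$.

Fix a description and $x^*\in\Omega$. The constraints *active* at $x^*$ are the $h_i$ and the $g_j$ with $j\in A(x^*)$. Let $C(x,x^*)$ be the subspace orthogonal to their gradients at $x$. Let $K_2(x,x^*)$ consist of the pairs $(w,H)$ such that, for some $\lambda$ and some $\mu\geq0$,

$$w=\sum_i\lambda_i\nabla h_i(x)+\sum_{j\in A(x^*)}\mu_j\nabla g_j(x),$$

$$H\preceq\sum_i\lambda_i\nabla^2h_i(x)+\sum_{j\in A(x^*)}\mu_j\nabla^2g_j(x)\quad\text{on }C(x,x^*).$$

Let $K_1(x,x^*)$ be the set of first components, and put $\overline K_i(x^*)=\limsup_{x\to x^*}K_i(x,x^*)$. Then AKKT reads $-\nabla f(x^*)\in\overline K_1(x^*)$, and CCP2 reads $\overline K_2(x^*)\subset K_2(x^*,x^*)$.

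We use two facts from Andreani *et al.* (2017). Local minimizers satisfy AKKT2 (their Theorem 3.4), and

$$\text{AKKT2 holds at }x^*\iff(-\nabla f(x^*),-\nabla^2f(x^*))\in\overline K_2(x^*). \tag{2.1}$$

The latter is contained in the proof of their Theorem 4.2, since AKKT2 depends on $f$ only through $\nabla f(x^*)$ and $\nabla^2f(x^*)$.

The following cones do not depend on a description. For $x,x^*\in\Omega$, put

$$\widehat N_2(x)=\{(\nabla\varphi(x),\nabla^2\varphi(x))\mid\varphi\in C^2\text{ has a local maximum on }\Omega\text{ at }x\},$$

$$N_2(x^*)=\limsup_{\Omega\ni x\to x^*}\widehat N_2(x).$$

Thus $N_2$ is the limiting subjet of the indicator function of $\Omega$ (Crandall *et al.*, 1992; Ioffe & Penot, 1997). Its graph ${\rm gph}\,N_2$ is closed. The first components of $\widehat N_2(x)$ are the proximal normals at $x$, and their outer limit is the Mordukhovich normal cone $N_1(x^*)$. A point is *M-stationary* if $-\nabla f(x^*)\in N_1(x^*)$.

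We have

$$x^*\text{ is a limiting minimizer}\iff(-\nabla f(x^*),-\nabla^2f(x^*))\in N_2(x^*). \tag{2.2}$$

For the direct implication, take $\varphi_k=-f-\pi_k$. For the converse, take $x^k$ and $\varphi_k$ from the definition of $N_2$. Choose the quadratic $\pi_k$ so that $\pi_k(x^k)=0$ and $f+\pi_k+\varphi_k$ has gradient zero and Hessian $\mathbb I/k$ at $x^k$. Then $\pi_k\to0$, and $x^k$ is a local minimizer of $f+\pi_k$ on $\Omega$.

**Definition 2.1** A description is *exact at* $x^*\in\Omega$ if $\overline K_2(x^*)=N_2(x^*)$. It is *exact* if this holds at every feasible point.

For a cone $K\subset\mathbb R^n$, define

$$Z(K)=\{(0,H)\mid H\preceq0\text{ on }w^\perp\text{ for some }w\in K\}.$$

We will use the following elementary fact:

$$w^k\to w,\ \ H\preceq0\text{ on }w^\perp\quad\Longrightarrow\quad H-\varepsilon_k\mathbb I\preceq0\text{ on }(w^k)^\perp\text{ for some }\varepsilon_k\to0. \tag{2.3}$$

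**Lemma 2.2** Let $x\in\Omega$.

(a) If $(w,S)\in N_2(x)$, $\tau\ge0$ and $H\preceq\tau S$ on $w^\perp$, then $(\tau w,H)\in N_2(x)$.

(b) $Z(N_1(x))\subset N_2(x)$.

(c) Suppose that $d(y+v)^2=d(y)^2+\langle w,v\rangle+\frac12S(v,v)+o(\|v\|^2)$, and let $\omega$ be a point of $\Omega$ nearest to $y$. Then $w=2(y-\omega)$ and $(w,S)\in N_2(\omega)$.

*Proof.* (a) Fix $\varepsilon>0$. For $\tau'>0$ close to $\tau$, the matrix $\tau'S-H+\varepsilon\mathbb I$ is positive definite on $w^\perp$. By the lemma of Debreu (1952), there is $c\ge0$ with $H-\varepsilon\mathbb I\prec\tau'S+cww^{\rm T}$.

Let $x^k$ and $\varphi_k$ generate $(w,S)$, with $\varphi_k(x^k)=0$. The function $\tau'\varphi_k+\frac c2\varphi_k^2$ has a local maximum on $\Omega$ at $x^k$, and its Hessian there tends to $\tau'S+cww^{\rm T}$. Subtracting a convex quadratic centred at $x^k$ gives $(\tau'\nabla\varphi_k(x^k),H-\varepsilon\mathbb I)\in\widehat N_2(x^k)$ for large $k$. Now let $k\to\infty$, then $\tau'\to\tau$, and then $\varepsilon\to0$.

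(b) Write $w\in N_1(x)$ as a limit of proximal normals $w^k$ at points $x^k\to x$. If $H\preceq0$ on $w^\perp$, then (2.3) and (a), with $\tau=0$, give $(0,H-\varepsilon_k\mathbb I)\in N_2(x^k)$. Pass to the limit.

(c) We have $d^2\le\|\cdot-\omega\|^2$ with equality at $y$, which gives $w$. For $x'\in\Omega$ we have $d(y+x'-\omega)\le\|y-\omega\|=d(y)$. Hence

$$\langle w,x'-\omega\rangle+\tfrac12S(x'-\omega,x'-\omega)\le o(\|x'-\omega\|^2),$$

so $(w,S-\varepsilon\mathbb I)\in\widehat N_2(\omega)$ for every $\varepsilon>0$. □

**Proposition 2.3** For every description and every $x^*\in\Omega$,

$$K_2(x^*,x^*)\subset N_2(x^*)\qquad\text{and}\qquad N_2(x^*)\cup Z(\overline K_1(x^*))\subset\overline K_2(x^*). \tag{2.4}$$

In particular, CCP2 implies exactness at $x^*$.

*Proof.* Let $(w,H)\in K_2(x^*,x^*)$, let $\delta>0$, and put $c=\sum_{j\in A(x^*)}g_j$. Increase every active inequality multiplier by $\delta$. The classical second-order sufficient condition with strict complementarity then gives

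$$(w+\delta\nabla c(x^*),\ H+\delta\nabla^2c(x^*)-\delta\mathbb I)\in\widehat N_2(x^*).$$

Letting $\delta\to0$ proves the first inclusion.

Since local minimizers satisfy AKKT2, we have $\widehat N_2(x)\subset\overline K_2(x)$. For feasible $x$ near $x^*$ we have $A(x)\subset A(x^*)$, and therefore

$$K_2(x',x)\subset K_2(x',x^*)\quad\text{for all }x'. \tag{2.5}$$

A diagonal argument gives $N_2(x^*)\subset\overline K_2(x^*)$.

Finally, let $x^k\to x^*$ and $K_1(x^k,x^*)\ni w^k\to w$, and suppose that $H\preceq0$ on $w^\perp$. As $C(x^k,x^*)\subset(w^k)^\perp$, zero multipliers and (2.3) give $(0,H-\varepsilon_k\mathbb I)\in K_2(x^k,x^*)$. Hence $(0,H)\in\overline K_2(x^*)$. □

**Example 2.4 (Squaring a constraint can strengthen AKKT2)** Let $\Omega=\{x\in\mathbb R^2\mid x_1x_2=0\}$. Then $N_1(0)$ is the union of the axes, so the origin is not M-stationary for $f(x)=-x_1-x_2$. With the constraint $x_1x_2=0$, it nevertheless satisfies AKKT2: take $x^k=-(1,1)/k$ and $\lambda^k=-k$.

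Now use $g(x)=x_1^2x_2^2\le0$. If $w=\mu\nabla g(x)\ne0$ and $v\perp w$ is a unit vector, then

$$\mu\nabla^2g(x)(v,v)=-2\|w\|\,|x_1x_2|/\|x\|^3 .$$

If this stays bounded below as $x\to0$, a nonzero limit of $w$ must lie on an axis. So AKKT2 now implies M-stationarity at the origin. The unwanted normals still occur, but only where the level curves are very concave. The next section produces this effect for an arbitrary set.

## 3. A description that attains the lower bound

The set $\Omega$ is *prox-regular* at $x^*$ if the projection onto $\Omega$ is single-valued and Lipschitz continuous near $x^*$. This agrees with the usual definition (Poliquin *et al.*, 2000, Theorem 1.3). It holds if $\Omega$ is convex, or if some description satisfies MFCQ at $x^*$ (Rockafellar & Wets, 1998, Proposition 13.32).

**Theorem 3.1** Let $\Omega\subset\mathbb R^n$ be nonempty and closed. There is a $C^\infty$ function $g:\mathbb R^n\to\mathbb R_+$ with $\Omega=\{x\mid g(x)\le0\}$ such that, for this description,

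$$\overline K_2(x^*)=N_2(x^*)\cup Z(\overline K_1(x^*))\qquad\text{for every }x^*\in\Omega .$$

Moreover, this description is exact at every point where $\Omega$ is prox-regular.

We will cover the boundary of a neighbourhood of $\Omega$ by finitely many quadrics whose normals and curvatures are close to elements of $N_2$. We then round the creases of their union so sharply that AKKT2 cannot use them at a nonzero gradient. Repeating this at all scales gives $g$.

### 3.1 *Quadratic upper models*

By Alexandrov's theorem, $d^2$ has a second-order expansion almost everywhere, because $d^2-\|\cdot\|^2$ is concave. The next lemma lets us avoid the exceptional null set, for a whole family of minimization problems at once. Its role resembles that of Jensen's lemma in viscosity theory. Its proof uses the arithmetic–geometric mean step from the transport proof of the isoperimetric inequality.

**Lemma 3.2** Let $E\subset\mathbb R^n$ be a bounded null set and let $\eta>0$. There is a convex $\eta$-Lipschitz function $\psi:\mathbb R^n\to\mathbb R$, with $\psi(0)=0$, such that no $y\in E$ and $\xi\in\mathbb R^n$ satisfy

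$$\psi(y+v)\le\psi(y)+\langle\xi,v\rangle+2\|v\|^2\quad\text{for all }v. \tag{3.1}$$

*Proof.* Take a bounded open set $U\supset E$ with the same volume as $\mathbb B(0,r)$, where $0<r\le\eta/5$. By the theorems of Brenier and McCann (see Villani, 2003, Theorems 2.12 and 4.8), there is a convex function $\psi_0$ whose gradient pushes Lebesgue measure on $U$ forward to Lebesgue measure on $\mathbb B(0,r)$, and $\det\nabla^2\psi_0=1$ almost everywhere in $U$.

Replace $\psi_0$ by the supremum of its tangent planes at those points of $U$ where its gradient exists and lies in $\mathbb B(0,r)$. This leaves it unchanged on $U$ and makes it $r$-Lipschitz on $\mathbb R^n$.

The arithmetic–geometric mean inequality gives $\Delta\psi_0\ge n$ almost everywhere in $U$. The distributional Laplacian of a convex function dominates the pointwise one, so $\psi_0-\frac12\|\cdot\|^2$ is subharmonic in $U$. Put $\psi=5(\psi_0-\psi_0(0))$. For $y\in U$ and small $s>0$, the mean of $\psi$ over the sphere of radius $s$ about $y$ is at least $\psi(y)+\frac52s^2$. This contradicts (3.1). □

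In the rest of this subsection and in the next one, *the complement of $\Omega$ is bounded* and $t>0$ is fixed. Put $V=\{z\mid t/2\le d(z)\le2t\}$, which is compact, and

$$\Gamma=\{(z,z-\omega,S)\mid z\in V,\ \omega\in\Omega,\ \|z-\omega\|=d(z),\ (z-\omega,S)\in N_2(\omega)\}.$$

**Lemma 3.3** Let $G\subset\mathbb R^n\times\mathbb R^n\times{\rm Sym}(n)$ be an open set containing $\Gamma$. There is a continuous function $e:\mathbb R^n\to\mathbb R$, with $|e-\frac12d^2|<t^2/4$ on $V$, such that for every $z\in V$ there is $(z,a,S)\in G$ satisfying

$$e(z+v)\le e(z)+\langle a,v\rangle+\tfrac12S(v,v)+o(\|v\|^2). \tag{3.2}$$

*Proof.* For $0<\eta\le1$ and a convex $\eta$-Lipschitz function $\psi$ with $\psi(0)=0$, consider the continuous function

$$e(z)=\min_y\{d(y)^2-\psi(y)+\|z-y\|^2\}.$$

If $z\in V$, comparison with $y=z$ shows that a minimizer satisfies $\|z-y\|^2\le4t^2+\|z-y\|$. All such minimizers therefore lie in a ball $B_0$ that does not depend on $\psi$ or $\eta$. For $\psi=0$ the minimum is $\frac12d(z)^2$. Hence $e\to\frac12d^2$ uniformly on $V$ as $\eta\to0$.

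Take $\psi$ from Lemma 3.2, with $E$ the set of points of $B_0$ where $d^2$ has no second-order expansion. Fix $z\in V$, a minimizer $y$, and a point $\omega\in\Omega$ nearest to $y$. Put

$$w=2(y-\omega),\qquad a=2(z-y),\qquad\xi=w-a.$$

By minimality of $y$ and the inequality $d^2\le\|\cdot-\omega\|^2$,

$$\psi(y+v)-\psi(y)\le d(y+v)^2-d(y)^2-\langle a,v\rangle+\|v\|^2\le\langle\xi,v\rangle+2\|v\|^2. \tag{3.3}$$

Thus $y\notin E$. Let $S$ be the Hessian of $d^2$ at $y$. Lemma 2.2(c) gives $(w,S)\in N_2(\omega)$.

By (3.3), every subgradient of $\psi$ at $y$ equals $\xi$. So $\|\xi\|\le\eta$, and the left side of (3.3) is at least $\langle\xi,v\rangle$. It follows from (3.3) that $-2\mathbb I\preceq S\preceq2\mathbb I$. Using $y+v$ as a competitor for $e(z+v)$, we also get

$$e(z+v)-e(z)\le d(y+v)^2-d(y)^2-\langle\xi,v\rangle,$$

which is (3.2).

It remains to see that $(z,a,S)\in G$ for all $z\in V$ when $\eta$ is small. Since $a+w=2(z-\omega)$, both $a$ and $w$ are within $\eta/2$ of $z-\omega$. Moreover,

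$$\tfrac12d(z)^2\le\tfrac12\|z-\omega\|^2\le\|y-\omega\|^2+\|z-y\|^2=e(z)+\psi(y),$$

and the right side differs from $\frac12d(z)^2$ by a quantity that tends to zero uniformly with $\eta$. The triples $(z,a,S)$ are bounded, and ${\rm gph}\,N_2$ is closed. Hence all their cluster points as $\eta\to0$ lie in $\Gamma\subset G$, which proves the assertion. □

### 3.2 *Rounding the creases*

Fix $\varepsilon>2t$. Consider a triple $(x,a,B)$ with $a\neq0$, and the pairs $(\tau,H)$ such that

$$\tau\ge0,\qquad\|\tau a\|\le1/\varepsilon,\qquad\|H\|\le1/\varepsilon,\qquad H\preceq\tau B\ \text{ on }a^\perp. \tag{3.4}$$

We call the triple

- *good* if (3.4) implies that $(x,\tau a,H)$ is at distance less than $\varepsilon$ from ${\rm gph}\,N_2$;
- *steep* if (3.4) implies that $\|\tau a\|\le\varepsilon$ and $H\preceq\varepsilon\mathbb I$ on $a^\perp$.

Both properties persist if $B$ is decreased, or if $(a,B)$ is replaced by $(ca,\,cB+c'aa^{\rm T})$ with $c>0$.

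The good triples form an open set. Indeed, suppose that triples which are not good converge to $(x,a,B)$ with $a\ne0$. The pairs $(\tau,H)$ witnessing this are bounded, and any cluster point of them shows that $(x,a,B)$ is not good. Also, every triple of $\Gamma$ is good, by Lemma 2.2(a) and the bound $\|z-\omega\|\le2t<\varepsilon$.

**Proposition 3.4** There is a $C^\infty$ function $\gamma:\mathbb R^n\to[0,1]$, equal to $0$ where $d\le t/2$ and to $1$ where $d\ge2t$, with the following properties.

(a) If $\nabla\gamma(x)=0$, then $\nabla^2\gamma(x)=0$.

(b) If $\nabla\gamma(x)\ne0$, then $(x,\nabla\gamma(x),\nabla^2\gamma(x))$ is good or steep.

(c) If $\nabla\gamma(x)\ne0$, then it is a positive multiple of a convex combination of vectors $b$, each satisfying $\|b-(z-\omega)\|<\varepsilon t$ for some $z\in\mathbb B(x,\varepsilon t)$ and some $\omega\in\Omega$ nearest to $z$.

*Proof.* Let $G$ be the set of good triples at distance less than $\varepsilon t$ from $\Gamma$, and take $e$ from Lemma 3.3. Put

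$$\Sigma=\{z\in V\mid e(z)=t^2/2\},\qquad W=\{d\le t/2\}\cup\{z\in V\mid e(z)<t^2/2\}.$$

We have $e<t^2/2$ where $d=t/2$, and $e>t^2/2$ where $d=2t$. Hence $W$ is open, $W\cup\Sigma$ is closed, and $\Sigma$ is a compact subset of $\{t/2<d<2t\}$.

*Step 1: a finite cover.* For $z\in\Sigma$, take $(z,a,S)\in G$ as in (3.2) and put

$$q_z(x)=\langle a,x-z\rangle+\tfrac12(S+\kappa\mathbb I)(x-z,x-z).$$

Choose $\kappa>0$, and then $r_z>0$, so small that $\mathbb B(z,2r_z)\subset\{t/2<d<2t\}$ and, on this ball,

$$(x,\nabla q_z(x),\nabla^2q_z)\in G,\qquad q_z(x)>e(x)-t^2/2\ \text{ if }x\ne z.$$

Let $m_z>0$ be the minimum of $q_z-e+t^2/2$ on the shell $r_z\le\|x-z\|\le2r_z$. Finitely many of the open sets $\{x\mid\|x-z\|<r_z,\ q_z(x)<m_z/2\}$ cover $\Sigma$. Denote their data by $z_i,r_i,m_i$, and put $q_i=q_{z_i}-s_i$ with $s_i\in(m_i/2,m_i)$.

By Sard's theorem, applied to every subfamily, the $s_i$ can be chosen so that

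$$\text{at every point, the }q_i\text{ that vanish have linearly independent gradients.} \tag{3.5}$$

The open set

$$D=W\cup\bigcup_i\{x\mid\|x-z_i\|<r_i,\ q_i(x)<0\}$$

contains $W\cup\Sigma$ and is contained in $\{d<2t\}$. Since $s_i<m_i$, a point of the $i$th shell with $q_i\le0$ belongs to $W$. By compactness,

$$q_i\text{ is bounded below by a positive constant on the part of the }i\text{th shell outside }D. \tag{3.6}$$

*Step 2: the function $\gamma$.* Let $\sigma(s)=\int_0^s\exp(-1/r)\,{\rm d}r$ for $s>0$, and $\sigma(s)=0$ otherwise. Then $\sigma$ is $C^\infty$ and nondecreasing, and $\sigma''\ge\sigma'>0$ on $(0,1]$.

Take $C^\infty$ cutoffs with values in $[0,1]$ as follows. The function $\chi_0$ equals $1$ on $W\cup\Sigma$ and has its support in $D$. The function $\chi_i$ equals $1$ on $\mathbb B(z_i,r_i)$ and has its support in $\mathbb B(z_i,2r_i)$. Let $\beta:\mathbb R\to[0,1]$ be $C^\infty$ and nonincreasing, equal to $1$ near $0$ and to $0$ on $[\sigma(1),\infty)$. For $M>0$, define

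$$F=\sigma(1)\chi_0+\sum_i\chi_i\,\sigma(1-Mq_i),\qquad\gamma=\beta\circ F.$$

On $D$ we have $F\ge\sigma(1)$, so $\gamma=0$. Near each zero of $F$ we have $\gamma=1$, and $F$ vanishes where $d\ge2t$. It therefore suffices to examine points $x\notin D$ with $F(x)>0$.

By (3.6), if $M$ is large then near every such point

$$F=\sum_{i:\ \|x-z_i\|<r_i}\sigma(1-Mq_i).$$

All indices in this sum have $q_i(x)\ge0$. Let $J\neq\emptyset$ consist of those with $q_i(x)<1/M$. The other terms have zero first and second derivatives at $x$. Let $\alpha_i$, $i\in J$, be proportional to $\sigma'(1-Mq_i(x))$, with sum one. Then $(-\nabla F(x),-\nabla^2F(x))$ is a positive multiple of a pair $(a,B)$ with

$$a=\sum_{i\in J}\alpha_i\nabla q_i(x),\qquad B\preceq\sum_{i\in J}\alpha_i\nabla^2q_i-M\sum_{i\in J}\alpha_i\nabla q_i(x)\nabla q_i(x)^{\rm T}. \tag{3.7}$$

*Step 3: the choice of $M$.* We claim that, for large $M$, at every such point $a\ne0$ and $(x,a,B)$ is good or steep. Otherwise, take counterexamples with $M\to\infty$. We may assume that $J$ is fixed, $x\to\bar x$ and $\alpha\to\bar\alpha$. Then $q_i(\bar x)=0$ for $i\in J$. By (3.5), the vectors $\nabla q_i(\bar x)$, $i\in J$, are linearly independent, so $a\to\bar a\neq0$.

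Suppose first that $\bar\alpha_i=1$ for some $i$. Then $(x,a,\sum_j\alpha_j\nabla^2q_j)$ converges to $(\bar x,\nabla q_i(\bar x),\nabla^2q_i)\in G$. It is eventually good, and by (3.7) so is $(x,a,B)$.

Suppose instead that at least two of the $\bar\alpha_i$ are positive, and let $i$ be one of these indices. Then $\nabla q_i(\bar x)$ is not parallel to $\bar a$. So there are a constant $c_0>0$ and, for large $M$, unit vectors $v\perp a$ with $\alpha_i\langle\nabla q_i(x),v\rangle^2\ge c_0$. With $c_1=\max_j\|\nabla^2q_j\|$, formula (3.7) gives

$$B\preceq c_1\mathbb I,\qquad B(v,v)\le c_1-c_0M.$$

Every pair in (3.4) then satisfies

$$\tau\le\frac1{\varepsilon(c_0M-c_1)},\qquad H\preceq\tau c_1\mathbb I\ \text{ on }a^\perp.$$

Since $a$ is bounded, the triple is eventually steep. Both cases are contradictory, and the claim follows.

Fix such an $M$. We have

$$\nabla\gamma=\beta'(F)\nabla F,\qquad\nabla^2\gamma=\beta'(F)\nabla^2F+\beta''(F)\nabla F\nabla F^{\rm T}.$$

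As $\beta'\le0$, each zero of $\beta'$ is a zero of $\beta''$. Together with $a\ne0$, this gives (a). Item (b) follows from the claim. Item (c) follows from (3.7) and the definition of $G$. □

### 3.3 *Proof of the theorem and consequences*

*Proof of Theorem 3.1.* Put $\Omega_k=\Omega\cup\{x\mid\|x\|\ge k\}$, with distance function $d_k$. Let $\gamma_k$ be given by Proposition 3.4 for $\Omega_k$, $\varepsilon=1/k$ and $t=t_k=8^{-k}$. Each $\gamma_k$ has compact support. Choose $c_k>0$ with $c_k\|\gamma_k\|_{C^k}\le2^{-k}$, and define

$$g=\sum_{k\ge1}c_k\gamma_k .$$

Then $g$ is $C^\infty$, can be differentiated term by term, and vanishes on $\Omega$. If $x\notin\Omega$, then $d_k(x)\ge2t_k$ for large $k$, so $g(x)>0$.

The function $\gamma_k$ is locally constant outside the closed set $V_k=\{t_k/2\le d_k\le2t_k\}$. These sets do not meet $\Omega$. They are also pairwise disjoint, because $d_l\ge d_k\ge t_k/2>2t_l$ on $V_k$ when $l>k$. Hence at most one term contributes to the derivatives of $g$ at any point.

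Let $(w,H)\in\overline K_2(x^*)$. There are $x^j\to x^*$, $\mu_j\ge0$ and $H^j\to H$ with

$$\mu_j\nabla g(x^j)\to w,\qquad H^j\preceq\mu_j\nabla^2g(x^j)\ \text{ on }\nabla g(x^j)^\perp .$$

If $\nabla g(x^j)=0$ infinitely often, Proposition 3.4(a) gives $w=0$ and $H\preceq0$, so $(w,H)\in N_2(x^*)$.

Otherwise $x^j\in V_{k_j}$ for large $j$, and $k_j\to\infty$. For large $j$, the pair $(\mu_j,H^j)$ satisfies (3.4) for the triple $(x^j,\nabla g(x^j),\nabla^2g(x^j))$, with $\varepsilon=1/k_j$. Along a subsequence, one of the following occurs.

- The triples are good. The sets $\Omega_{k_j}$ and $\Omega$ eventually agree in a fixed neighbourhood of $x^*$, and so do their cones $N_2$. Hence $(w,H)\in N_2(x^*)$.
- The triples are steep. Then $w=0$ and $H\preceq0$ on $\nu^\perp$, where $\nu\in\overline K_1(x^*)$ is a cluster point of $\nabla g(x^j)/\|\nabla g(x^j)\|$. Hence $(w,H)\in Z(\overline K_1(x^*))$.

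Together with Proposition 2.3, this proves the formula.

Suppose now that the projection $P$ onto $\Omega$ is single-valued and $\Lambda$-Lipschitz near $x^*$. For large $k$, it coincides with the projection onto $\Omega_k$ in a fixed neighbourhood of $x^*$. Let $x^j\to x^*$ and $\mu_j\nabla g(x^j)\to w\ne0$, with $k_j$ as above. By Proposition 3.4(c), $\nabla g(x^j)$ is a positive multiple of a vector within $(2+\Lambda)t_{k_j}/k_j$ of $x^j-P(x^j)$. The latter is a proximal normal at $P(x^j)$, of length at least $t_{k_j}/2$. Therefore $w\in N_1(x^*)$.

Thus $\overline K_1(x^*)\subset N_1(x^*)$, and Lemma 2.2(b) gives $\overline K_2(x^*)=N_2(x^*)$. □

**Corollary 3.5** Let $f$ be of class $C^2$ and let $x^*\in\Omega$.

(a) With the description of Theorem 3.1, AKKT2 at $x^*$ implies M-stationarity.

(b) Suppose that $\nabla f(x^*)\ne0$ or that $\Omega$ is prox-regular at $x^*$. With the same description, AKKT2 holds at $x^*$ if and only if $x^*$ is a limiting minimizer.

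(c) Let $\tilde g$ be given by Theorem 3.1 for $\Omega\times\mathbb R_+$. With no further assumption, $x^*$ is a limiting minimizer of (1.1) if and only if $(x^*,0)$ satisfies AKKT2 for

$$\text{minimize } f(x)+s\ \text{ subject to }\tilde g(x,s)\le0 .$$

*Proof.* Items (a) and (b) follow from Theorem 3.1, (2.1) and (2.2), since the first components of $N_2(x^*)$ lie in $N_1(x^*)$.

For (c), the new objective has a nonvanishing gradient, so (b) applies to it. If $x^k$ is a local minimizer of $f+\pi_k$ on $\Omega$, then $(x^k,0)$ is one of $f(x)+s+\pi_k(x)$ on $\Omega\times\mathbb R_+$. Conversely, if $(x^k,s_k)\to(x^*,0)$ are local minimizers of $f(x)+s+\pi_k(x,s)$, then $x^k$ is a local minimizer of $f+\pi_k(\cdot,s_k)$ on $\Omega$. So $(x^*,0)$ is a limiting minimizer exactly when $x^*$ is. □

These conclusions apply to the feasible limit points of any method that generates AKKT2 sequences, such as the augmented Lagrangian method in Andreani *et al.* (2017, Section 3.3).

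## 4. Obstructions to exactness

### 4.1 *A set with no exact description*

The term $Z(\overline K_1)$ in (2.4) appears because the coefficients $\eta^k,\theta^k$ may be large while the multipliers vanish. It cannot always be absorbed into $N_2$. The cause is topological: saddle points that are not M-stationary persist under regularization (compare Shikhman, 2024).

**Proposition 4.1** Let $\Omega=\{x\in\mathbb R^2\mid x_1x_2=0\}$, with any description.

(a) For $f(x)=-x_1-x_2$, the origin satisfies AKKT but is not M-stationary.

(b) For $f(x)=-(x_1+x_2)^2$, the origin satisfies AKKT2 but is not a limiting minimizer.

*Proof.* The function $\Phi=\|h\|^2+\|\max\{0,g\}\|^2$ is $C^1$ and vanishes exactly on $\Omega$. For $\tau>0$, the function $x_1+x_2-\tau\log\Phi(x)$ therefore attains its minimum on $T=\{x\mid x_1,x_2>0,\ x_1+x_2\le1\}$, at some point $x^\tau$. For each $y\in T$,

$$x^\tau_1+x^\tau_2\le y_1+y_2+\tau\log\frac{\sup_T\Phi}{\Phi(y)}.$$

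Hence $x^\tau\to0$ as $\tau\to0$. For small $\tau$ the point $x^\tau$ is interior to $T$, so $(1,1)=\tau\nabla\Phi(x^\tau)/\Phi(x^\tau)$. Constraints inactive at the origin do not contribute to this gradient. Thus $(1,1)\in\overline K_1(0)$, which gives (a).

By Proposition 2.3, the origin then satisfies AKKT2 for the objective in (b). Every small quadratic perturbation of that objective is strictly concave along both axes, so it has no local minimizer on $\Omega$. □

Part (a) shows that Corollary 3.5(a) has no first-order analogue. Part (b) shows that the hypothesis of Corollary 3.5(b) cannot be omitted, whatever description is used.

### 4.2 *Exactness versus multipliers and analytic constraints*

Write $x=(y,s)\in\mathbb R^{n-1}\times\mathbb R$, with $n\ge3$. Let $Q\in{\rm Sym}(n-1)$ be nonsingular and indefinite, put $q(y)=\frac12Q(y,y)$, and consider

$$\Omega=\{(y,s)\mid-s\le0,\ \ q(y)-s\le0\}. \tag{4.1}$$

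This description satisfies MFCQ everywhere, and its active gradients are linearly independent at every feasible point except the origin. At the origin it satisfies the Baccari–Trad condition. The example in the Introduction has the same form with $Q$ definite, which is why one of its constraints is redundant. By Theorem 3.1, the set (4.1) has an exact $C^\infty$ description.

**Theorem 4.2** Consider any description of the set (4.1) that is exact at the origin.

(a) Every constraint active at the origin has zero gradient there. Consequently, the origin minimizes $f(y,s)=s$ but is not a KKT point.

(b) If $n\ge4$ and the constraints are $C^\infty$, then for some constraint $c$ the function $c(\cdot,0)$ vanishes to infinite order at $0$ without vanishing in a neighbourhood of $0$. In particular, the constraints are not all real analytic.

The proof rests on the following restriction on the behaviour of each constraint along the two faces of $\Omega$. These faces are the graphs of $\ell q$ over $U_\ell$, for $\ell\in\{0,1\}$, where $U_0=\{q<0\}$ and $U_1=\{q>0\}$.

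**Lemma 4.3** Let $c$ be a constraint, active at the origin, in a description of (4.1) that is exact there. Fix $\ell\in\{0,1\}$ and put $\varphi(y)=c(y,\ell q(y))$. Suppose that $U_\ell\ni y^k\to0$, that $\nabla\varphi(y^k)\ne0$, and that $\nabla\varphi(y^k)/\|\nabla\varphi(y^k)\|\to b$. Then $Q^{-1}(b,b)=0$.

*Proof.* Put $w=(0,-1)$ and, for $M>0$, $H_M={\rm diag}(\ell Q+Mbb^{\rm T},0)$. We first show that $(w,H_M)\in\overline K_2(0)$.

The point $x^k=(y^k,\ell q(y^k))$ maximizes $\ell q(y)-s$ on $\Omega$. By Proposition 2.3 and (2.5), for large $k$ there are points $x^{k,j}\to x^k$ and pairs $(w^{k,j},H^{k,j})\in K_2(x^{k,j},0)$ such that, as $j\to\infty$,

$$w^{k,j}\to(\ell Qy^k,-1),\qquad H^{k,j}\to{\rm diag}(\ell Q,0).$$

The vector

$$u^{k,j}=\frac{\nabla c(x^{k,j})+\partial_sc(x^k)\,w^{k,j}}{\|\nabla\varphi(y^k)\|}$$

is orthogonal to $C(x^{k,j},0)$. Hence $(w^{k,j},\,H^{k,j}+Mu^{k,j}(u^{k,j})^{\rm T})$ also belongs to $K_2(x^{k,j},0)$. By the chain rule, $u^{k,j}\to(\nabla\varphi(y^k),0)/\|\nabla\varphi(y^k)\|$. A diagonal argument gives $(w,H_M)\in\overline K_2(0)$.

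By exactness, $(w,H_M)$ is a limit of pairs $(\tilde w^k,\tilde H^k)\in\widehat N_2(\tilde x^k)$, with $\tilde x^k=(\tilde y^k,\tilde s_k)\to0$. Call a vector $a$ *isotropic* if $q(a)=0$. For such $a$, the line $\mathbb R(a,0)$ lies in $\Omega$. If $\tilde x^k=0$ infinitely often, we would get $M\langle b,a\rangle^2\le0$ for every isotropic $a$. This is impossible, because the isotropic vectors span $\mathbb R^{n-1}$.

So $\tilde x^k\ne0$ for large $k$, and the classical necessary conditions hold at $\tilde x^k$ for the two constraints in (4.1). They give $\alpha_k,\beta_k\ge0$ such that

$$\tilde w^k=\alpha_k(0,-1)+\beta_k(Q\tilde y^k,-1)$$

and $\tilde H^k\preceq\beta_k\,{\rm diag}(Q,0)$ on the subspace orthogonal to the active gradients. As $\alpha_k+\beta_k\to1$, we may assume that $\beta_k\to\beta\in[0,1]$.

Along a subsequence, either one constraint is active and these subspaces tend to $\mathbb R^{n-1}\times\{0\}$, or both are active and the subspaces are $(Q\tilde y^k)^\perp\times\{0\}$ with $\tilde y^k\neq0$ isotropic. In either case there is a unit isotropic vector $a_M$ with

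$$Mbb^{\rm T}\preceq(\beta-\ell)Q\preceq\|Q\|\,\mathbb I\quad\text{on }(Qa_M)^\perp.$$

Let $M\to\infty$, and let $a$ be a cluster point of $a_M$. Then $b$ is orthogonal to $(Qa)^\perp$, so it is a multiple of $Qa$. Finally, $Q^{-1}(Qa,Qa)=2q(a)=0$. □

*Proof of Theorem 4.2.* (a) Suppose that $c$ is active at the origin and $\nabla c(0)\ne0$. We have $c\le0$ on $\Omega$, and $\Omega$ contains an initial segment of every ray entering $\{s>0\}$ from the origin. Hence $\nabla c(0)=(0,-\alpha)$ with $\alpha>0$.

Put $R=\nabla^2_{yy}c(0)$. The function $c(y,\ell q(y))$ has gradient zero and Hessian $R_\ell=R-\ell\alpha Q$ at $y=0$. Apply Lemma 4.3 along the ray through any $y\in U_\ell$ with $R_\ell y\neq0$. This shows that the quadratic form $Q^{-1}(R_\ell y,R_\ell y)$ vanishes on the nonempty open set $U_\ell$. Thus $R_\ell Q^{-1}R_\ell=0$ for $\ell=0,1$, that is,

$$RQ^{-1}R=0,\qquad RQ^{-1}R-2\alpha R+\alpha^2Q=0.$$

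It follows that $R=\alpha Q/2$, and then $\alpha^2Q/4=0$. This is a contradiction.

(b) Suppose that the conclusion fails. Among the restrictions $c(\cdot,0)$ of the constraints active at the origin, let $\varphi_1,\dots,\varphi_l$ be those that do not vanish in a neighbourhood of $0$. Each $\varphi_i$ then has a first nonzero homogeneous Taylor term $P_i$, of degree at least one.

Let $y\neq0$ be small and isotropic. The feasible point $(y,0)$ is a limit of points $(y',0)$ with $q(y')>0$, and these are infeasible. Some constraint is violated along a subsequence of them, so it vanishes at $(y,0)$. Its restriction must be one of the $\varphi_i$. Hence $l\ge1$, and $\varphi_1\cdots\varphi_l$ vanishes on the cone $\{q=0\}$ near $0$. Its first Taylor term $P_1\cdots P_l$ therefore vanishes on the whole cone.

A polynomial vanishing on this cone is divisible by $q$. To see this, choose coordinates with $q=y_1^2-q'(y_2,\dots,y_{n-1})$ and divide by $q$ with respect to $y_1$. The remainder is affine in $y_1$ and vanishes at $y_1=\pm\sqrt{q'}$ over the nonempty open set $\{q'>0\}$, so it is zero.

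Since $q$ has rank at least three, it is irreducible, and it divides one of the $P_i$. Write this factor as $P=q^rT$, where $r\ge1$ and $T$ is homogeneous and not divisible by $q$. Lemma 4.3, applied with $\ell=0$ along rays, shows that $Q^{-1}(\nabla P,\nabla P)$ vanishes on $U_0$, and hence identically. On the other hand, $\nabla P=q^{r-1}(rT\,Qy+q\nabla T)$, and Euler's identity gives

$$Q^{-1}(\nabla P,\nabla P)=q^{2r-1}\Big(2r(r+\deg T)\,T^2+q\,Q^{-1}(\nabla T,\nabla T)\Big).$$

Thus $q$ divides $T^2$, and so it divides $T$. This contradiction completes the proof. □

## 5. Final remarks

At points where the objective has a nonzero gradient, and at all prox-regular points, the only AKKT2 points forced by the feasible set are the limiting minimizers. One smooth inequality removes all the others, simultaneously for every objective. With that description, no closed necessary condition on $(x,\nabla f(x),\nabla^2f(x))$ is stronger than AKKT2 at those points.

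By Proposition 2.3, CCP2 demands equality in both inclusions

$$K_2(x^*,x^*)\subset N_2(x^*)\subset\overline K_2(x^*).$$

Theorem 4.2 shows that, even for a linear and a quadratic constraint, equality in the second inclusion may be attainable only by giving up Lagrange multipliers.

Theorem 3.1 is an existence result and not a numerical recipe. Its function $g$ can be constant on open sets of infeasible points, so feasibility of the limit points of an algorithm must be secured separately. We have also not determined how small $Z(\overline K_1(x^*))$ can be made at points that are not prox-regular. Finally, we do not know whether a prox-regular semialgebraic set always has an exact description by semialgebraic $C^2$ functions, which Theorem 4.2 does not exclude.
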